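\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithmic}
\usepackage{framed}

\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{thm}{Theorem}

\begin{document}

\title{A Short Proof of NP-hardness for Probability Interval Fusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the cost of fusing probability interval distributions. Eastwood and Yanushkevich computed the tightest fused intervals through an ``optimum sum of products'' problem, and showed that problem to be NP-hard by encoding satisfiability in its maximization form. A shorter proof will be given here. It starts from the partition problem, uses two identical sources, and rests on a single identity. The proof covers maximization and minimization together, and shows that the tightest fusion of just two probability interval distributions is NP-hard.
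\end{abstract}

\section{Introduction}

When several sources each report a set of probability distributions for the same hypothesis, ``fusion'' merges their reports into one set. Relevant treatments include \cite{DeCampos1994} (the calculus of probability intervals), \cite{Karlsson2011} (sets listed by their extreme points), \cite{Ristic2022} (pairwise combination of intervals), and \cite{EY2020} (a catalog of algorithms for intervals and Dempster-Shafer models).

The main complexity result of Eastwood and Yanushkevich \cite{EY2020} is that the ``optimum sum of products'' problem, on which their tightest algorithm for the general fusion of intervals depends, is NP-hard. This is the theorem that will be reproved here. Their proof \cite[Appendix]{EY2020}, which appears to be the only one in the literature, turns a satisfiability instance into an array with a column for each literal, a row for each variable, and a second kind of row for each clause. To extract a truth assignment, it relies on the fact that the continuous optimum is attained at a ``corner state''. The proof given here needs neither the logical encoding nor the fact about corner states.

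Hardness is known for several neighboring problems: see \cite{Rocha2002,Maua2013} (inference in credal networks, by reductions from subset sum and partition) and \cite{Berleant2006} (independence combined with general linear constraints on probabilities). The work closest in method concerns the variance \cite{Ferson2002} and covariance \cite{Osegueda2002,Ferson2005} of interval data. The idea of representing a weight \(w\) by the interval \([-w,w]\), and letting a quadratic objective force each variable to an endpoint, is taken from that work. What is added here is the observation that fixed row sums turn a sum of products into a covariance, up to constants, and also supply the balance equation of the partition problem. None of these earlier hardness results will be assumed.

Section \ref{sec:contributions} will list the results, and section \ref{sec:background} will state the problems involved. Section \ref{sec:proof} will give the entire proof. Section \ref{sec:fusion} will apply it to fusion itself. The Appendix will treat inputs whose numbers are small.

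\section{Contributions}\label{sec:contributions}

\begin{itemize}
\item The principal contribution is a short proof that the optimum sum of products problem is NP-hard (Theorem \ref{thm:main}). The argument in \cite{EY2020} treats maximization with an unbounded number of rows. The present argument treats both directions with two rows.
\item In \cite{EY2020}, the case of two rows is proposed as an easier route to fusion, and its complexity is left undetermined. Computing one tightest posterior bound for two sources is shown here to be NP-hard (Theorem \ref{thm:fusion}).
\item The reduction in \cite{EY2020} uses only the bounds 0 and 1, so it also yields strong NP-hardness, although this is not stated there. A reduction from the partition problem does not. The Appendix recovers this refinement in a few lines and extends strong NP-hardness to minimization.
\end{itemize}

\section{Background}\label{sec:background}

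The following is Problem 2 of \cite{EY2020}. As usual in complexity statements, input numbers are rational and written in binary.

\begin{prob}\label{prob:sum_prod}
\textbf{Optimum sum of products}

\textbf{Input:} Bounds \(0 \leq a_{i,j} \leq b_{i,j}\) for rows \(i = 1, \dots, n\) and columns \(j = 1, \dots, m\); row totals \(c_i\) with \(\sum_j a_{i,j} \leq c_i \leq \sum_j b_{i,j}\); and a direction, either maximization or minimization.

\textbf{Variables:} A real \(n \times m\) array \(x\), called ``feasible'' when \(a_{i,j} \leq x_{i,j} \leq b_{i,j}\) for all \(i,j\) and \(\sum_j x_{i,j} = c_i\) for all \(i\).

\textbf{Output:} According to the direction, the largest value \(F_{\max}\) or the smallest value \(F_{\min}\) that a feasible array gives to
\[F(x) = \sum_{j=1}^m \prod_{i=1}^n x_{i,j}.\]
\end{prob}

The only outside fact used in the proof is that the next problem is NP-complete \cite{Karp1972}.

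\begin{prob}\label{prob:partition}
\textbf{Partition}

\textbf{Input:} Positive integers \(w_1, \dots, w_m\).

\textbf{Output:} Whether there are signs \(\epsilon_j \in \{-1,+1\}\) with \(\sum_j \epsilon_j w_j = 0\). Such signs will be called ``balanced''.
\end{prob}

\section{The NP-hardness of the Optimum Sum of Products}\label{sec:proof}

\begin{thm}\label{thm:main}
Problem \ref{prob:sum_prod} is NP-hard. This holds for maximization alone and for minimization alone, even when \(n = 2\) and both rows have the same integer data.
\end{thm}

\begin{IEEEproof}
The following polynomial time reduction decides problem \ref{prob:partition}. The changes for minimization appear in parentheses.

\vspace{3mm}
\begin{algorithmic}
\STATE \(W \gets \sum_j w_j\) and \(Q \gets \sum_j w_j^2\)
\STATE Give each of two rows the bounds \([W - w_j, W + w_j]\), \(j = 1, \dots, m\), and the total \(mW\).
\STATE Answer yes if and only if \(F_{\max} = mW^2 + Q\) \quad (\(F_{\min} = mW^2 - Q\)).
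\end{algorithmic}
\vspace{3mm}

The instance is valid, since its bounds are non-negative and the constant array \(W\) is feasible. Write \(x_{1,j} = W + s_j\) and \(x_{2,j} = W + t_j\). Feasibility means that \(|s_j|, |t_j| \leq w_j\) and \(\sum_j s_j = \sum_j t_j = 0\). The linear terms of \(F\) therefore vanish:
\[F(x) = mW^2 + \sum_{j=1}^m s_j t_j, \qquad\text{where } |s_j t_j| \leq w_j^2.\]
Hence \(mW^2 - Q \leq F(x) \leq mW^2 + Q\).

If either bound is attained, then \(|s_j t_j| = w_j^2\) for every \(j\), so \(s_j = \pm w_j\). These signs are balanced because \(\sum_j s_j = 0\). Conversely, given balanced signs, put \(s_j = \epsilon_j w_j\). Then \(t = s\) attains the upper bound and \(t = -s\) attains the lower bound.
\end{IEEEproof}

\begin{framed}
For an example, take the weights \(1, 2, 3\), so that \(W = 6\), \(Q = 14\) and \(mW^2 = 108\). Each row has the intervals \([5,7]\), \([4,8]\), \([3,9]\) and the total 18. The relation \(1 + 2 - 3 = 0\) gives the row \((7,8,3)\) and its mirror image \((5,4,9)\). Both bounds are reached:
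\[7 \cdot 7 + 8 \cdot 8 + 3 \cdot 3 = 108 + 14, \qquad 7 \cdot 5 + 8 \cdot 4 + 3 \cdot 9 = 108 - 14.\]
For the weights \(1, 1, 1\), every interval is \([2,4]\) and the total is 9. Three endpoints cannot add up to 9, so neither bound is reached.
\end{framed}

\section{General Fusion of Two Probability Interval Distributions}\label{sec:fusion}

The algorithm in \cite{EY2020} reduces fusion to problem \ref{prob:sum_prod}. To conclude that fusion is itself hard, a reduction in the other direction is needed. One extra column will provide it.

\begin{defn}
A \textbf{probability interval distribution} over \(1, \dots, M\) is a list of intervals \([l_j, u_j] \subseteq [0,1]\). It contains the probability distributions \(p\) with \(l_j \leq p_j \leq u_j\) for all \(j\). Every endpoint is required to be reached by some such \(p\).
\end{defn}

\begin{defn}
Let \(S_1\) and \(S_2\) be probability interval distributions with positive lower bounds. The \textbf{general fusion} of \(p \in S_1\) and \(q \in S_2\) is the distribution
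\[p_{\bullet,j} = \frac{p_j q_j}{\sum_{k=1}^M p_k q_k}.\]
The \textbf{maximally tight posterior} is the smallest probability interval distribution that contains every such \(p_\bullet\). Its bounds \(l_{\bullet,j}\) and \(u_{\bullet,j}\) are the minimum and maximum of \(p_{\bullet,j}\) over all choices of \(p\) and \(q\).
\end{defn}

\begin{thm}\label{thm:fusion}
Computing a specified lower bound of the maximally tight posterior is NP-hard, even when \(S_1 = S_2\). The same is true of a specified upper bound.
\end{thm}

\begin{IEEEproof}
Take an instance of problem \ref{prob:partition}. Assume that every \(w_j \leq W/2\), since otherwise the answer is no. Put \(M = m+1\) and append the weight \(w_M = 0\). This does not affect the existence of balanced signs, and the proof of Theorem \ref{thm:main} applies unchanged to the \(M\) weights. Let \(S_1 = S_2\) consist of the intervals
\[\left[\frac{W - w_j}{MW}, \frac{W + w_j}{MW}\right] \subseteq (0,1], \qquad j = 1, \dots, M.\]
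The distributions they contain are exactly the feasible rows divided by \(MW\). Every endpoint is reached: a deviation \(s_j = \pm w_j\) can be cancelled by the other coordinates, whose weights total \(W - w_j \geq w_j\).

The last entry of every feasible row is \(W\), so \(p_{\bullet,M} = W^2/F(x)\). Therefore
\[l_{\bullet,M} = \frac{W^2}{F_{\max}} \qquad\text{and}\qquad u_{\bullet,M} = \frac{W^2}{F_{\min}},\]
and either number decides the partition instance.
\end{IEEEproof}

\begin{framed}
Continuing with the weights \(1, 2, 3\), let two sensors each report
\[[5/24, 7/24], \quad [4/24, 8/24], \quad [3/24, 9/24], \quad [6/24, 6/24].\]
Now \(F\) ranges from \(144 - 14\) to \(144 + 14\), and the posterior interval of the fourth value is \([36/158, 36/130]\).
\end{framed}

\section{Conclusion}

This paper has derived the NP-hardness theorem of \cite{EY2020} from one identity for two rows. The following tasks are shown to be hard:
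\begin{itemize}
\item Problem \ref{prob:sum_prod} with two identical rows (section \ref{sec:proof}): NP-hard in each direction.
\item Maximally tight general fusion of two sources (section \ref{sec:fusion}): NP-hard for a single lower or upper bound.
\item Problem \ref{prob:sum_prod} with arbitrarily many rows (Appendix): strongly NP-hard in each direction.
\end{itemize}

Unless \(\mathrm{P} = \mathrm{NP}\), fusing sources two at a time cannot run in polynomial time if every step is maximally tight. A natural direction for further work is to find fast pairwise rules whose intervals contain the tightest ones and exceed them by a controlled amount.

\appendix[Problem \ref{prob:sum_prod} with Small Integer Data]

A problem is ``strongly NP-hard'' if it stays NP-hard when its data are integers written in unary. This will be shown for each direction of problem \ref{prob:sum_prod}. The proofs above do not depend on this appendix.

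\subsection{Maximization}

Let \(\alpha(G)\) be the largest size of an independent set (a set of pairwise non-adjacent vertices) in a graph \(G\). Computing \(\alpha(G)\) is NP-hard \cite[problem GT20]{GJ1979}.

Given \(G\) with \(m\) vertices and at least one edge, use a column for each vertex \(v\) and a row for each edge \(e\). Row \(e\) has the interval \([0,1]\) at the two ends of \(e\), the interval \([1,1]\) elsewhere, and the total \(m-1\). Its two free entries thus form a probability distribution on the ends of \(e\). It will be shown that
\[F_{\max} = \alpha(G).\]

For a feasible \(x\), let every edge \(e\) independently pick one of its ends, choosing \(v\) with probability \(x_{e,v}\). The vertices picked by all of their edges form an independent set, whose expected size is \(\sum_v \prod_e x_{e,v} = F(x)\). So \(F(x) \leq \alpha(G)\). Conversely, fix a largest independent set \(I\). Let each edge put probability 1 on its end in \(I\) if it has one, and on either end otherwise. Every column in \(I\) then has product 1, so \(F(x) \geq \alpha(G)\).

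Maximization is therefore NP-hard with all bounds in \(\{0,1\}\) and all totals equal to \(m-1\), the same restrictions that the instances in \cite{EY2020} satisfy. The rows used here have the form of the two-literal clause rows of \cite{EY2020}. Related polynomial formulas for \(\alpha(G)\), with variables on the vertices, appear with a probabilistic interpretation in \cite{Abello2001}.

\subsection{Minimization}

Bin packing asks whether items of positive integer sizes \(w_1, \dots, w_m\) can be divided among \(n\) bins of integer capacity \(B\). It is strongly NP-complete \cite[problem SR1]{GJ1979}. Put \(W = \sum_j w_j\). Replacing \(n\) by \(\min(n,m)\) and \(B\) by \(\min(B,W)\) does not change the answer, so assume \(n \leq m\) and \(B \leq W\).

Give each of \(n\) rows the intervals \([0, w_j]\) and the total \(W - B\). A feasible row that vanishes on a set \(Z\) of columns exists exactly when \(\sum_{j \notin Z} w_j \geq W - B\), that is, when the items of \(Z\) fit in one bin. Also, \(F(x) = 0\) exactly when every column contains a zero. So \(F_{\min} = 0\) if and only if the items are covered by \(n\) sets that each fit in a bin. Such a cover exists if and only if a packing does, since repeated items can be dropped. Minimization is therefore strongly NP-hard.

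\end{document}
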